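\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\LD}{\mathcal{L}_{\mathrm{DPO}}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
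\newcommand{\KL}[2]{\mathrm{KL}(#1\Vert#2)}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\bf On-policy Preference Learning Without Coverage:\\ Fresh Labels Suffice for Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-policy preference learning methods such as iterative direct preference optimization (DPO) are generally believed to be limited by the coverage of the base model. Without explicit exploration, existing guarantees pay a coverage factor that can be exponential in the inverse regularization strength $1/\gamma$. We show that this factor can be removed with no bonus, experimental design or injected noise. For $d$-dimensional linear softmax policies and Bradley-Terry preferences with bounded rewards, we study on-policy DPO that keeps its past response pairs, labels them afresh in every round, and minimizes the ordinary DPO loss without a norm constraint. If the first batch spans the feature space, then $\tO(d)$ rounds and $\tO(\mathrm{poly}(d)/(\gamma^2\eps))$ labels give squared Hellinger error $\eps$, however poor the coverage and however ill-conditioned the batch. Under a mild spread condition on the base policy, the first batch spans for almost every feature map, and an arbitrarily weak random tie-breaking term extends the guarantee to all instances. The mechanism is that the estimation error of DPO on fresh labels acts as Thompson sampling. We complement this with exponential lower bounds: on instances that the algorithm solves with polynomially many labels, norm-constrained DPO fails, and so do the standard last-batch and cumulative schemes with the constraint removed.
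\end{abstract}

\section{Introduction}

Large language models are commonly aligned with human preferences by reinforcement learning from human feedback (RLHF) \citep{christiano17,ouyang22} or by direct preference optimization (DPO) \citep{rafailov23}. DPO tends to work better when it is run \emph{on-policy}, so that each round trains on responses generated by the current model \citep{guo24,tajwar24}. A basic question is how far this feedback loop can go. Can it learn responses that the base model would essentially never produce?

Theory has so far suggested a negative answer, phrased in terms of the \emph{coverage} of the target policy by the base policy. \citet{xie25} give an instance on which online DPO needs a number of samples proportional to coverage, which is exponential in $1/\gamma$ for regularization strength $\gamma$. The regret bounds for greedy sampling of \citet{wu25} and \citet{wang26} carry a factor $e^{\Theta(1/\gamma)}$. Guarantees free of such factors have been obtained by adding optimism, active learning or optimal design \citep{xiong24,xie25,zhao25,foster25}.

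Our starting point is the work of \citet{kim26}, who ask what on-policy sampling achieves by itself. They prove that it improves its own coverage and converges rapidly, once the batch size exceeds a coverage threshold. That threshold can still be exponential in $1/\gamma$. To remove it they turn to a G-optimal design, which is computed over all prompts and responses.

\paragraph{Our contributions.} We show that on-policy DPO can improve its coverage from far below this threshold. The reason is the \textbf{fresh label principle}: an unconstrained fit to labels that are independent of the training pairs overestimates any given response by a constant fraction of its standard error, with constant probability. A poorly covered response has a large standard error, so the next policy tends to sample it or another poorly covered response. Constraining the parameter suppresses this effect, and reusing old labels can freeze it.

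\begin{itemize}
\item In Section~\ref{sec:lower}, we show that the existing forms of on-policy DPO need exponentially many samples, with or without a norm constraint, even when their data span the feature space.

\item In Section~\ref{sec:main}, we prove our main result. On-policy DPO with fresh labels reaches squared Hellinger error $\eps$ in $\tO(d)$ rounds with $\tO(d^4(d+\gamma^{-2})/\eps)$ labels, once a first batch of moderate size spans. No coverage coefficient or eigenvalue appears. In the setting of \citet{kim26}, this replaces their exponential threshold by a polynomial one, after which the KL error decays as $\tO(d/(\gamma^2n))$.

\item In Section~\ref{sec:span}, we show that the spanning condition holds for almost every feature map when the base policy is mildly spread out. An arbitrarily weak random tie-breaking term removes the condition altogether.

\item In Section~\ref{sec:rd}, we extend the result to reward distillation from noisy rewards.
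\end{itemize}
Related work is reviewed in Appendix~\ref{app:related}, and the remaining appendices contain the proofs.

\section{Formalization of Alignment}

\subsection{Problem Setup}

\paragraph{Notation.} The prompt space $\cX$ and response space $\cA$ are finite. Prompts are drawn from a distribution $\cD$ that the learner does not control. A policy is a map $\pi:\cX\to\Delta(\cA)$, and the base policy $\pi_0$ has full support. Divergences between policies are averaged over $x\sim\cD$. In particular,
\[
\Hel^2(\pi,\pi'):=\EE_{x\sim\cD}\Big[\tfrac12\sum_{a}\big(\sqrt{\pi(a\mid x)}-\sqrt{\pi'(a\mid x)}\big)^2\Big]\in[0,1].
\]
We write $\sigma(t)=1/(1+e^{-t})$ and $\norm{v}_A^2=v^\top Av$. The Euclidean ball of radius $R$ is $B_2(0,R)$, and $\wedge,\vee$ denote minimum and maximum.

\paragraph{Policy class and preferences.} Given features $\phi:\cX\times\cA\to\RR^d$, the linear softmax policies are
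\[
\pi_\theta(a\mid x)\propto\pi_0(a\mid x)\exp(\theta^\top\phi(x,a)),\qquad\theta\in\RR^d.
\]
For a reward $r^*$ and $\gamma\in(0,1]$, the target $\pi^*\propto\pi_0\exp(r^*/\gamma)$ maximizes $J_\gamma(\pi)=\EE_\pi[r^*]-\gamma\KL{\pi}{\pi_0}$. A \emph{pair} is a prompt with two responses $(x,a,b)$, and its \emph{difference vector} is $z(x,a,b):=\phi(x,a)-\phi(x,b)$. A collection of pairs \emph{spans} if its difference vectors span $\RR^d$.

\begin{ass}[Realizable Bradley-Terry model]\label{ass:bt}
There is $\theta^*\in\RR^d$ with $\pi^*=\pi_{\theta^*}$. Each query of a pair $(x,a,b)$ returns an independent label, which prefers $a$ with probability
\[
\sigma\big(r^*(x,a)-r^*(x,b)\big)=\sigma\big(\gamma\,\theta^{*\top}z(x,a,b)\big).
\]
Moreover, $|r^*(x,a)-r^*(x,b)|\le B$ for all pairs, where $B\ge1$.
\end{ass}

We set $\kappa:=1/\sigma'(B)\ge4$. Like \citet{kim26}, we regard $B$ as a constant when stating rates. We also fix $H\ge1$ such that $\pi^*(a\mid x)\ge e^{-H}$ everywhere. One may always take $H=\ln(1/\min_{x,a}\pi_0(a\mid x))+B/\gamma$. Our main bound depends on $H$ only through $\ln H$.

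\paragraph{Direct preference optimization.} For a dataset $D$ of labeled pairs with winner $a^+$ and loser $a^-$, the DPO loss of $\pi_\theta$ is the convex function
\[
\LD(\theta;D)=\sum_{(x,a^+,a^-)\in D}-\ln\sigma\big(\gamma\,\theta^\top z(x,a^+,a^-)\big).
\]

\paragraph{Coverage.} Let $\VV(\pi):=\EE_{x\sim\cD}[\mathrm{Cov}_{a\sim\pi(x)}\,\phi(x,a)]$. Following \citet{kim26}, the coverage of $\pi^*$ by $\pi$ is
\[
C_{\pi\to\pi^*}:=\inf\{C>0:\VV(\pi^*)\preceq C\,\VV(\pi)\}.
\]
Their Theorem~3.2 assumes $\norm{\phi}_2\le1$, $\norm{\theta^*}_2\le R$ and $\VV(\pi^*)\succeq\lambda I$, and it requires batch size at least of order $dC_{\pi_0\to\pi^*}/\lambda$. In their regime $\gamma\asymp1/R$, the coverage can be $e^{\Theta(1/\gamma)}$. We make no assumption on coverage.

\subsection{Lower Bounds for Existing On-policy Schemes}\label{sec:lower}

Two forms of on-policy DPO are standard.
\begin{itemize}
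\item The \emph{last-batch} scheme \citep{guo24,kim26} draws both responses from the current policy and trains on the newest batch.
\item The \emph{cumulative} scheme \citep{wu25} draws one response from the current policy and one from $\pi_0$, and trains on all labels collected so far.
\end{itemize}
In the two-armed lower bound of \citet{xie25}, the sampled pairs consist of identical responses, so the loss is flat. We first show that these schemes also fail when the data span.

By a \emph{ball-constrained scheme with budget $T$} we mean any fixed schedule that draws at most $T$ pairs, requests at most $T$ labels on them, and computes at most $T$ iterates. Each response is drawn from $\pi_0$ or an earlier iterate. Each iterate is the least-norm minimizer over $B_2(0,R)$ of the DPO loss on a prescribed subset of the labels. This includes offline DPO, both schemes above, and schemes that relabel.

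\begin{thm}[Lower bound under a norm constraint]\label{thm:ball}
Let $R\ge12$, $d\ge4R$ and $\gamma=1/R$. There is an instance with $\norm{\phi}_2\le1$, $\norm{\theta^*}_2=R$ and $B=H=1$, on which $\lceil4d\ln(d/\delta)\rceil$ pairs from $\pi_0$ span with probability at least $1-\delta$, and the following holds. For every ball-constrained scheme with budget $T$, with probability at least $1-4Te^{-R/2}$, all iterates satisfy $\Hel^2(\hpi,\pi^*)\ge1/8$.
\end{thm}

Dropping the constraint is not enough. In the next statement each iterate is the unique minimizer over $\RR^d$. If there is no unique minimizer, the scheme may keep its previous iterate or reset to $0$.

\begin{thm}[Lower bound without a norm constraint]\label{thm:stale}
For all sufficiently large $R$ and $\gamma=1/R$, there is an instance with $d=1$, $|\phi|\le1$, $\theta^*=R$, $B=2$ and $H=O(R)$, on which a single pair from $\pi_0$ spans with probability at least $1/2$, and the following holds. Run the unconstrained last-batch or cumulative scheme with $m\ge R$ pairs per round, any fixed number of labels per pair, and at most $e^{R/8}$ labels in total. With probability at least $1/5$, all iterates satisfy $\Hel^2(\hpi,\pi^*)\ge1/8$.
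\end{thm}

\section{Coverage-free Convergence of On-policy DPO}\label{sec:main}

\paragraph{On-policy DPO with fresh labels.} Algorithm~\ref{alg:main} is the unconstrained cumulative scheme, except that it keeps the old pairs and discards their old labels. Each pair receives $M$ labels per round, and $M_f$ labels in the last round. Equivalently, one can collect all the labels for a pair when it is drawn and train on a different portion in each round. The loss needs to be minimized only to a constant additive accuracy, and any such approximate minimizer may be used.

\begin{algorithm}[t]
\caption{On-policy DPO with Fresh Labels}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE base policy $\pi_0$, rounds $K$, batch sizes $n_0,m$, labels per pair $M,M_f$
\STATE Let $S_0$ consist of $n_0$ pairs with $x\sim\cD$ and $a,b\sim\pi_0(x)$
\FOR{$k=0,\dots,K$}
\STATE Form $D_k$ by querying every pair in $S_k$ afresh, $M$ times if $k<K$ and $M_f$ times if $k=K$
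\STATE Take any $\htheta_{k+1}$ with $\LD(\htheta_{k+1};D_k)\le\inf_{\theta\in\RR^d}\LD(\theta;D_k)+\frac1{100}$, and set $\hpi_{k+1}=\pi_{\htheta_{k+1}}$
\IF{$k<K$}
\STATE Form $S_{k+1}$ by adding to $S_k$ a batch of $m$ pairs with $x\sim\cD$, $a\sim\hpi_{k+1}(x)$, $b\sim\pi_0(x)$
\ENDIF
\ENDFOR
\RETURN $\hpi_{K+1}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

We begin with a single update. Parts (1) and (2) below are upper bounds on the error, of a familiar kind. Part (3) is a lower bound on the error in every direction, and it is what drives exploration.

\begin{prop}[One-step optimism of DPO]\label{prop:step}
Let $z_1,\dots,z_n$ be fixed vectors that span $\RR^d$, take at most $N$ distinct values, and satisfy $|\gamma\theta^{*\top}z_i|\le B$. Give each an independent Bradley-Terry label. Let $G=\sum_iz_iz_i^\top$, $\zeta\in(0,\frac1{100}]$ and $\iota=\ln(2(N+d)/\zeta)$. Suppose that
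\[
\max_i\norm{z_i}_{G^{-1}}^2\le1/M\qquad\text{for some}\qquad M\ge25\kappa^3d\iota^2 .
\]
Then there is an event $\cE$ of probability at least $1-\zeta$ such that, for any $\frac1{100}$-approximate minimizer $\htheta$ of the DPO loss, the error $u=\gamma(\htheta-\theta^*)$ satisfies:
\begin{enumerate}[label={\upshape(\arabic*)}]
\item $\norm{u}_G\le\kappa\sqrt{d\iota}$ on $\cE$;
\item $\EE[\one_\cE\,uu^\top]\preceq3\kappa G^{-1}$;
\item $\Pr\big(\cE\cap\{u^\top v\ge\norm{v}_{G^{-1}}\}\big)\ge1/8$ for every fixed $v\in\RR^d$.
\end{enumerate}
\end{prop}

Labeling every pair $M$ times ensures $\norm{z_i}^2_{G^{-1}}\le1/M$, whatever the pairs are. Proposition~\ref{prop:step} therefore applies in every round, and this leads to our main result.

\begin{thm}[Coverage-free convergence of on-policy DPO]\label{thm:main}
There is a universal constant $c$ with the following property. Under Assumption~\ref{ass:bt}, fix $\eps,\delta\in(0,1)$, let $\Lambda=\ln\frac{\kappa dHn_0}{\eps\delta}$, and run Algorithm~\ref{alg:main} with
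\[
K=\lceil cd\Lambda\rceil,\quad m=\Big\lceil\frac{c\kappa dK\Lambda}{\eps}\Big\rceil,\quad M=\lceil c\kappa^3d\Lambda^2\rceil,\quad M_f=\big\lceil c\kappa^2d\Lambda(M+\gamma^{-2})\big\rceil.
\]
Conditionally on any first batch $S_0$ that spans, with probability at least $1-\delta$,
\[
\Hel^2(\hpi_{K+1},\pi^*)\le\eps .
\]
The number of labels is at most $(n_0+mK)(KM+M_f)$. For $B=O(1)$, this is
\[
\tO\left(\Big(n_0+\frac{d^3}{\eps}\Big)\Big(d^2+\frac{d}{\gamma^2}\Big)\right),
\]
where $\tO$ hides only powers of $\Lambda$.
\end{thm}

The bound does not depend on the coverage of $\pi_0$, the norms of $\phi$ and $\theta^*$, or the conditioning of the first batch. In particular, Algorithm~\ref{alg:main} solves the instances of Theorems~\ref{thm:ball} and~\ref{thm:stale} to constant accuracy with $\mathrm{poly}(d,R)$ labels.

The result also controls the regularized objective. If $p/q\le V$, then $\KL{p}{q}\le(2+\ln V)\sum(\sqrt p-\sqrt q)^2$ \citep[Lemma~4]{yang98}. Taking $V=e^H$ gives
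\[
J_\gamma(\pi^*)-J_\gamma(\hpi_{K+1})=\gamma\KL{\hpi_{K+1}}{\pi^*}\le6\gamma H\eps .
\]

\paragraph{Idea of the proof.} Fix a prompt and a base response, and let $g(a)$ be the error of the fitted logit of $a$, so that $\hpi_{k+1}\propto\pi^*e^{g}$. Suppose $\pi^*$ puts mass on responses that the pool $S_k$ covers poorly. By Proposition~\ref{prop:step}(3), with constant probability $g$ is large and positive on a constant fraction of that mass. Tilting by $e^g$ makes large values of $g$ more likely still. The next batch therefore contains responses on which the fit errs, and these are new directions for the pool. No density ratio between $\pi^*$ and $\pi_0$ enters.

It remains to bound how often this can happen. The usual potential, the log-determinant of the pool's Gram matrix, would depend on the conditioning of $S_0$. We instead use a separate potential for each prompt, normalized by an optimal design for that prompt. The design appears only in the analysis.

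\medskip
Under the assumptions of \citet{kim26}, Theorem~\ref{thm:main} brings any initial coverage down to a constant. One round of their algorithm, run without the constraint, then gives the parametric rate.

\begin{cor}[Coverage improvement from any base policy]\label{cor:rate}
Suppose also that $B=O(1)$, $\norm{\phi}_2\le1$ and $\VV(\pi^*)\succeq\lambda I$. Let $\hpi$ be the output of Theorem~\ref{thm:main} at accuracy $\lambda/32$. Draw $n=\tO(d/(\gamma^2(\eps\wedge\lambda)))$ pairs with both responses from $\hpi$, label each once, and let $\tilde\pi$ be the unconstrained DPO update on these pairs. With probability at least $1-2\delta$,
\[
C_{\hpi\to\pi^*}\le4\qquad\text{and}\qquad\KL{\tilde\pi}{\pi^*}\vee\KL{\pi^*}{\tilde\pi}\le\eps .
\]
The total number of labels is
\[
\tO\left(\frac{d}{\gamma^2\eps}+\Big(n_0+\frac{d^3}{\lambda}\Big)\Big(d^2+\frac d{\gamma^2}\Big)\right).
\]
\end{cor}

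\begin{rmk}[Size of the iterates]\label{rmk:radius}
Let $s^2$ be the least eigenvalue of $\sum_{S_0}zz^\top$. On the event of Proposition~\ref{prop:step}, all approximate minimizers lie within distance $1/(\gamma s)$ of $\theta^*$. The proof uses nothing about the updates outside this event. Theorem~\ref{thm:main} thus remains true under a norm constraint of any radius at least $\norm{\theta^*}_2+1/(\gamma s)$. By Theorem~\ref{thm:ball}, it fails at radius $\norm{\theta^*}_2$.
\end{rmk}

\begin{rmk}[Computation]
Like \citet{kim26}, we assume that the current policy can be sampled. Each update is a convex problem, and the algorithm draws polynomially many responses. This is consistent with the computational lower bounds of \citet{foster25}, whose sampling oracle is restricted to a fixed bounded parameter set. We do not claim that our iterates can be sampled efficiently using draws from $\pi_0$ alone.
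\end{rmk}

\section{Generic Features and Random Tie-breaking}\label{sec:span}

If the first batch does not span, the DPO loss is constant along a line, and the update is undetermined until a tie-breaking rule is chosen. Spanning is a condition on rank alone, so it holds generically.

\begin{prop}[Almost every feature map]\label{prop:generic}
Suppose $\cD(x)\pi_0(a\mid x)\le\frac1{8d}$ for all $x,a$, and $\Pr_{x\sim\cD,\,a,b\sim\pi_0(x)}(a=b)\le\frac12$. For Lebesgue-almost every $\phi\in(\RR^d)^{\cX\times\cA}$, a first batch of size $n_0\ge8d+32\ln(1/\delta)$ spans with probability at least $1-\delta$. The exceptional set does not depend on $\cD$, $\pi_0$ or $\theta^*$.
\end{prop}

For example, add independent Gaussian noise of any positive variance to the entries of a feature map. Almost surely the result lies outside the exceptional set. Theorem~\ref{thm:main} then applies to every target that satisfies Assumption~\ref{ass:bt} for the new features, with a sample complexity that does not depend on the variance.

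For the remaining instances it is enough to break ties at random. We replace $S_0$ by $d$ fictitious pairs with difference vectors $se_1,\dots,se_d$, and label them by fair coin flips. This adds to the loss a convex term whose gradient vanishes uniformly as $s\to0$.

\begin{cor}[Every instance]\label{cor:all}
Suppose Assumption~\ref{ass:bt} holds and $\norm{\theta^*}_2\le R$. Take the parameters of Theorem~\ref{thm:main} with $n_0=d$, and any
\[
0<s\le\frac{\delta}{\gamma Rd\,(KM+M_f)}.
\]
For every $\cD$, $\pi_0$ and $\phi$, the modified algorithm satisfies $\Hel^2(\hpi_{K+1},\pi^*)\le\eps$ with probability at least $1-2\delta$.
\end{cor}

This is the only variant in this paper that injects randomness into the loss. With the largest allowed $s$, Remark~\ref{rmk:radius} permits a norm constraint of polynomial radius. \citet[Remark~4.3]{kim26} ask whether their coverage-free method can avoid computing a design for every prompt. Corollary~\ref{cor:all} gives a coverage-free method that needs no design and no control over prompts, at the price of $\tO(d)$ rounds in place of two and a higher power of $d$.

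\section{Coverage-free Convergence of On-policy Reward Distillation}\label{sec:rd}

The repeated labels in the first $K$ rounds serve only to control the nonlinearity of the logistic loss. They are unnecessary for squared-loss reward distillation \citep{gao24}, which we take in the fixed-regularization form of \citet{kim26}. Suppose a query of $(x,a,b)$ returns $y=r^*(x,a)-r^*(x,b)+\xi$ with independent $\xi\sim N(0,1)$. Let each update minimize $\sum(\gamma\theta^\top z-y)^2$ exactly.

\begin{cor}\label{cor:rd}
In this model, if $\pi^*=\pi_{\theta^*}$, then Theorem~\ref{thm:main} holds with $\kappa=4$ and $M=1$, with no bound on the rewards. The number of queries is $\tO((n_0+d^3/\eps)\,d/\gamma^2)$.
\end{cor}

\section{Conclusion}

For linear softmax policies, the coverage barrier for on-policy DPO depends on how the updates are carried out. When old pairs are kept, labels are refreshed and the parameter is left free, estimation error supplies all the exploration that is needed, and the sample complexity drops from exponential to polynomial.

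The analysis relies on linearity, realizability and independent repeated labels. It concerns the final policy, and intermediate policies may be poor. Our powers of $d$ are larger than those achieved by explicit exploration. It remains open to find the optimal powers, and to determine which nonlinear classes satisfy an analogue of Proposition~\ref{prop:step}(3).

\newpage
\appendix

\section{Related Work}\label{app:related}

\subsection{Theory of on-policy preference learning}

The closest results are those of \citet{kim26} and \citet{wu25}. We take the setting and the view of coverage as an evolving quantity from the former, and the sampling rule from the latter. \citet{kim26}, like the two-stage analysis of \citet{zhao24}, make the cost of coverage additive but do not remove it.

The greedy bounds of \citet{wu25}, \citet{wang26} and \citet{kang26} hold for more general classes than ours, but they are exponential in $1/\gamma$. \citet{lee26} analyze greedy sampling with an exploration policy that is assumed to have feature coverage. For policy optimization from rewards, \citet{huang26} obtain guarantees polynomial in the coverage of the base model, and \citet{mousavi26} prove a base model barrier under outcome rewards.

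Coverage-free sample complexity is known under explicit exploration \citep{xiong24,xie25,zhao25,foster25}. Our contribution is to obtain it from the plain DPO loss and samples from its own iterates. Our division of responses into covered and uncovered ones, relative to a base response, is similar to that of \citet{foster25}, who use it inside their algorithm.

\subsection{Greedy and randomized algorithms for bandits}

Greedy linear bandit algorithms are known to succeed under diverse or smoothed contexts \citep{bastani21,kannan18}. Those bounds are polynomial in the inverse of a minimum eigenvalue or perturbation size. Ours depend on neither quantity, although we bound sample complexity rather than regret and we query pairs repeatedly.

The idea that optimism with constant probability is enough comes from the analysis of Thompson sampling \citep{agrawal13,abeille17}. It has been implemented by perturbing rewards \citep{kveton19}, resampling observed rewards \citep{wang21} and randomizing a prior \citep{osband18}. Corollary~\ref{cor:all} can be viewed as a vanishingly weak form of the last of these. Randomized exploration has also been studied for preference feedback \citep{wusun24} and KL-regularized objectives \citep{menet26}. In all these methods the algorithm supplies the randomness, whereas in Theorem~\ref{thm:main} it is the error of the estimator.

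Proposition~\ref{prop:step} uses the self-concordance of the logistic loss \citep{bach10}, and its upper bounds are close to the fixed-design bounds of \citet{li17} and \citet{jun21}. The determinant-doubling argument is standard \citep{abbasi11}.

\section{Analysis of On-policy DPO}

\subsection{Proof of Proposition~\ref{prop:step}}

Let $t_i=\gamma\theta^{*\top}z_i$, and let $y_i\in\{0,1\}$ be the labels, so that $\EE y_i=\sigma(t_i)$. Put $s_i=\sigma'(t_i)\in[1/\kappa,1/4]$ and $F=\sum_is_iz_iz_i^\top$. Since $\kappa\ge4$ and $\iota\ge5$,
\begin{equation}\label{eq:fisher}
G/\kappa\preceq F\preceq G/4,\qquad\norm{z_i}_{F^{-1}}\le\sqrt{\kappa/M}\le\tfrac1{100}.
\end{equation}
Write $L(u)$ for the loss at $\theta=\theta^*+u/\gamma$. Its gradient is $\nabla L(u)=\sum_i(\sigma(t_i+u^\top z_i)-y_i)z_i$.

\paragraph{Step 1: The linearized estimate.} Define $u_0=F^{-1}\sum_i(y_i-\sigma(t_i))z_i$. For fixed $v$,
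\[
u_0^\top v=\sum_ic_i(y_i-\sigma(t_i)),\qquad c_i=v^\top F^{-1}z_i .
\]
This sum has mean zero and variance $\sum_is_ic_i^2=\norm{v}_{F^{-1}}^2$. Moreover, $\sum_ic_i^2\le\kappa\norm{v}^2_{F^{-1}}$ and $|c_i|\le\norm{v}_{F^{-1}}/100$.

By Hoeffding's inequality, $|u_0^\top v|\le\norm{v}_{F^{-1}}\sqrt{\kappa\iota/2}$ except with probability $2e^{-\iota}$. Let $\cE$ be the event that this bound holds for each distinct $z_i$ and for each of $F^{1/2}e_1,\dots,F^{1/2}e_d$. Then $\Pr(\cE)\ge1-\zeta$, and on $\cE$,
\begin{equation}\label{eq:uzero}
\max_i|u_0^\top z_i|\le\eta:=\kappa\sqrt{\frac{\iota}{2M}}\le\frac1{30},\qquad\norm{u_0}_F\le\sqrt{\frac{\kappa d\iota}2},\qquad\eta\norm{u_0}_F\le\frac1{10}.
\end{equation}

\paragraph{Step 2: Locating the minimizers.} We work on $\cE$. Since $|\sigma''|\le\sigma'$, we have $e^{-|r|}\le\sigma'(t+r)/\sigma'(t)\le e^{|r|}$. Consequently
\[
|\sigma(t+r)-\sigma(t)-\sigma'(t)r|\le\sigma'(t)r^2\qquad\text{for }|r|\le1 .
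\]
By the definition of $u_0$,
\[
\nabla L(u_0)=\sum_i\big(\sigma(t_i+u_0^\top z_i)-\sigma(t_i)-s_iu_0^\top z_i\big)z_i .
\]
For any $h$, the Cauchy-Schwarz inequality and Eq.\,\eqref{eq:uzero} now give
\[
|\nabla L(u_0)^\top h|\le\eta\sum_is_i|u_0^\top z_i|\,|h^\top z_i|\le\eta\norm{u_0}_F\norm{h}_F\le\norm{h}_F/10 .
\]
If $\norm{h}_F\le\frac12$, then $|(u_0+h)^\top z_i|\le\frac1{30}+\frac1{200}<\ln2$, so $\nabla^2L(u_0+h)\succeq F/2$. Hence, whenever $\norm{h}_F=\frac12$,
\[
L(u_0+h)-L(u_0)\ge-\frac1{20}+\frac1{16}=\frac1{80}.
\]
By convexity the same lower bound holds whenever $\norm{h}_F\ge\frac12$. Every $\frac1{100}$-approximate minimizer $u$ therefore satisfies
\begin{equation}\label{eq:close}
\norm{u-u_0}_F\le\tfrac12\qquad\text{on }\cE .
\end{equation}

\paragraph{Step 3: The three bounds.} For (1), Eqs.\,\eqref{eq:fisher}--\eqref{eq:close} give $\norm{u}_G\le\sqrt\kappa\,(\sqrt{\kappa d\iota/2}+\frac12)\le\kappa\sqrt{d\iota}$.

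For (2), on $\cE$ we have $|u^\top v|\le|u_0^\top v|+\frac12\norm{v}_{F^{-1}}$. By Minkowski's inequality,
\[
\EE[\one_\cE(u^\top v)^2]\le\tfrac94\norm{v}^2_{F^{-1}}\le3\kappa\norm{v}^2_{G^{-1}} .
\]

For (3), we may assume $v\ne0$. We use the Berry-Esseen theorem: if $X_i$ are independent and centered with $\sum_i\EE X_i^2=1$, then $\sum_iX_i$ is within Kolmogorov distance $0.56\sum_i\EE|X_i|^3$ of $N(0,1)$ \citep{shevtsova10}. The summands of $u_0^\top v/\norm{v}_{F^{-1}}$ are bounded by $\frac1{100}$, so
\[
\Pr\big(u_0^\top v\ge\norm{v}_{F^{-1}}\big)\ge0.158-0.01 .
\]
The intersection of this event with $\cE$ has probability at least $1/8$. On it, Eqs.\,\eqref{eq:fisher} and~\eqref{eq:close} give $u^\top v\ge\frac12\norm{v}_{F^{-1}}\ge\norm{v}_{G^{-1}}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We condition on $S_0$ throughout. We use only that its vectors span, and that their labels follow the Bradley-Terry model with logits bounded by $B$. Let $\cF_k$ be the history up to the formation of $S_k$, before $D_k$ is labeled. Define
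\[
\Sigma_k=\sum_{S_k}zz^\top,\qquad\norm{v}_k=\norm{v}_{\Sigma_k^{-1}},\qquad\Delta_k=\htheta_{k+1}-\theta^*,\qquad\alpha=\frac1{\gamma\sqrt M}.
\]
The norms $\norm{\cdot}_k$ are nonincreasing in $k$.

\paragraph{Step 1: Parameters and one-step bounds.} Set
\begin{gather*}
N=n_0+mK,\qquad\iota=\ln\frac{200(N+d)}\delta,\qquad\beta=\Big\lceil\log_2\frac{4K}\delta\Big\rceil,\\
\eps_0=\frac{\eps}{24000\kappa},\qquad\bar\rho=1\vee\frac{13H}\alpha,\qquad\tau=\frac{\eps_0}{d\bar\rho^2}.
\end{gather*}
Since $\gamma\le1$, we have $1/\alpha\le\sqrt M$. Thus each of $\iota$, $\beta$ and $\ln(1+K/\tau)$ is $O(\Lambda+\ln c)$. As $\Lambda\ge1$, a sufficiently large universal $c$ ensures that
\begin{gather}
M\ge25\kappa^3d\iota^2,\qquad M_f\ge\kappa^2d\iota\,(\gamma^{-2}\vee4M),\label{eq:parM}\\
K>60d\log_2(1+K/\tau),\qquad e^{-K/240}\le\frac{\eps\delta}{12},\qquad\frac{4dK\beta}m\le\eps_0.\label{eq:parK}
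\end{gather}
Every vector $z$ of $S_k$ has $\norm{z}_k\le1$, and the labels in $D_k$ are independent given $\cF_k$. We may thus apply Proposition~\ref{prop:step} conditionally on $\cF_k$, with $\zeta=\delta/100$. Call the resulting event $\cE_k$. For $k<K$ we have $G=M\Sigma_k$, and so
\begin{gather}
\EE[\one_{\cE_k}\Delta_k\Delta_k^\top\mid\cF_k]\preceq3\kappa\alpha^2\Sigma_k^{-1},\label{eq:moment}\\
\Pr\big(\cE_k\cap\{\Delta_k^\top v\ge\alpha\norm{v}_k\}\mid\cF_k\big)\ge\tfrac18\quad\text{for every }v.\label{eq:optimism}
\end{gather}
For $k=K$ we have $G=M_f\Sigma_K$. By part (1) and Eq.\,\eqref{eq:parM}, with probability at least $1-\delta/100$,
\begin{equation}\label{eq:final}
\norm{\Delta_K}_{\Sigma_K}\le1\wedge\frac\alpha2 .
\end{equation}

\paragraph{Step 2: Coverage at a single prompt.} In Steps 2--5 we fix a prompt $x$ and a response $b$. We write $z_a=z(x,a,b)$ and omit $x$ from the policies. Define the nondecreasing function
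\begin{equation}\label{eq:w}
w(t)=\begin{cases}0&t\le0,\\ t^2&0<t\le1,\\ e^{\alpha t/2}&t>1,\end{cases}
\end{equation}
and the quantities
\[
U_k=\EE_{a\sim\pi^*}\big[w(\norm{z_a}_k)\big],\qquad\ell_j=\EE_{a\sim\hpi_j}\big[1\wedge\norm{z_a}_j^2\big],\qquad\ell=\sum_{j=1}^K\ell_j .
\]
Here $U_k$ measures how poorly the pool covers the target, and it is nonincreasing in $k$. The term $\ell_j$ measures how poorly the pool covers $\hpi_j$ \emph{after} a batch from $\hpi_j$ has been added. We will show that, with probability at least $1-e^{-K/240}$,
\begin{equation}\label{eq:claim}
1\wedge U_K\le8000\kappa\,(\ell+\eps_0).
\end{equation}
This is trivial if all $z_a$ vanish. We therefore assume that their span $\mathcal V$ is nonzero, in which case $U_k>0$.

\paragraph{Step 3: Most rounds add no new direction.} By the theorem of \citet{kiefer60}, any finite set spanning a space of dimension $d'$ carries a distribution whose second moment matrix $Q$ satisfies $z^\top Q^{-1}z\le d'$ on the set. Applying this in $\mathcal V$ gives a distribution $\mu$ on $\cA$ such that $W:=d\,\EE_{a\sim\mu}[z_az_a^\top]$ satisfies $z_az_a^\top\preceq W$ for all $a$. Define
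\[
P_j=\EE_{a\sim\hpi_j}\big[z_az_a^\top\one\{\norm{z_a}_j\le1\}\big],\qquad A_k=\tau W+\sum_{j=1}^kP_j,\qquad\rho_k=\max_a\norm{z_a}_k .
\]
The matrix $A_k$ is $\cF_k$-measurable. For $j\le k$ we have $\tr(\Sigma_k^{-1}P_j)\le\ell_j$, so
\begin{equation}\label{eq:trace}
\tr(\Sigma_k^{-1}A_k)\le\ell+\tau d\rho_k^2 .
\end{equation}
Call a round $k\in\{0,\dots,K-1\}$ \emph{quiet} if $P_{k+1}\preceq A_k$. If round $k$ is not quiet, then $\det A_{k+1}\ge2\det A_k$, with determinants taken on $\mathcal V$. Since $\tau W=A_0\preceq\dots\preceq A_K\preceq(\tau+K)W$, at most $d\log_2(1+K/\tau)$ rounds are not quiet. By Eq.\,\eqref{eq:parK}, this is fewer than $K/60$.

\paragraph{Step 4: Many rounds are optimistic.} Let $g_k(a)=\Delta_k^\top z_a$, so that $\hpi_{k+1}\propto\pi^*e^{g_k}$. Call a round $k<K$ \emph{optimistic} if
\begin{equation}\label{eq:lucky}
\EE_{\pi^*}\big[w(g_k/\alpha)\big]\ge\frac{U_k}{16}\qquad\text{and}\qquad\Delta_k^\top A_k\Delta_k\le100\kappa\alpha^2\tr(\Sigma_k^{-1}A_k).
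\end{equation}
Consider
\[
Y=\one_{\cE_k}\,\EE_{a\sim\pi^*}\big[w(\norm{z_a}_k)\,\one\{g_k(a)\ge\alpha\norm{z_a}_k\}\big].
\]
We have $0\le Y\le U_k$, and $\EE[Y\mid\cF_k]\ge U_k/8$ by Eq.\,\eqref{eq:optimism}. Hence $\Pr(Y\ge U_k/16\mid\cF_k)\ge1/15$. The event $Y\ge U_k/16$ implies $\cE_k$, and it implies the first condition in Eq.\,\eqref{eq:lucky} because $w$ is nondecreasing.

By Eq.\,\eqref{eq:moment} and Markov's inequality, the conditional probability that $\cE_k$ holds and the second condition fails is at most $3/100$. Each round is thus optimistic with conditional probability at least $\frac1{15}-\frac3{100}\ge\frac1{30}$.

The number of optimistic rounds therefore stochastically dominates a $\mathrm{Bin}(K,1/30)$ variable. By the Chernoff bound, it is at least $K/60$ with probability at least $1-e^{-K/240}$. On that event, some round is both quiet and optimistic.

\paragraph{Step 5: A quiet optimistic round certifies coverage.} Let $k$ be such a round. Write $g=g_k$, $\nu=\hpi_{k+1}$, $\rho=\rho_k$ and $Z=\EE_{\pi^*}[e^g]$. We may assume $\ell\le1/(8000\kappa)$, since otherwise Eq.\,\eqref{eq:claim} is trivial. By quietness and Eqs.\,\eqref{eq:trace}--\eqref{eq:lucky},
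\[
\EE_\nu\big[g^2\,\one\{\norm{z_a}_{k+1}\le1\}\big]=\Delta_k^\top P_{k+1}\Delta_k\le100\kappa\alpha^2(\ell+\tau d\rho^2).
\]
Also $\nu(\norm{z_a}_{k+1}>1)\le\ell_{k+1}\le\ell$. For every $t>0$, it follows that
\begin{equation}\label{eq:key}
\EE_\nu\Big[1\wedge\frac{g^2}{\alpha^2t^2}\Big]\le\ell+\frac{100\kappa(\ell+\tau d\rho^2)}{t^2}.
\end{equation}

We first show that $\rho\le\bar\rho$, for which we may assume $\rho>1$. Taking $t=\rho/4$ in Eq.\,\eqref{eq:key} and using $\tau d\le\eps_0$ gives
\[
\nu(g>\alpha\rho/4)\le\ell+1600\kappa(\ell+\eps_0)\le\tfrac12 .
\]
Hence $Z\le2e^{\alpha\rho/4}$ by Lemma~\ref{lem:tilt}(1). The response attaining $\rho$ has $\pi^*$-probability at least $e^{-H}$, so $U_k\ge e^{\alpha\rho/2-H}$. Using Eq.\,\eqref{eq:lucky}, the bound $w(g/\alpha)\le1+e^{g/2}$ and Jensen's inequality, we obtain
\[
e^{\alpha\rho/2-H}\le16\,\EE_{\pi^*}[w(g/\alpha)]\le16(1+\sqrt Z)\le39\,e^{\alpha\rho/8}.
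\]
Thus $\alpha\rho\le\frac83(H+\ln39)\le13H$, which proves $\rho\le\bar\rho$.

Now $\tau d\rho^2\le\eps_0$. Taking $t=1$ in Eq.\,\eqref{eq:key} gives
\[
q:=\EE_\nu\big[1\wedge g^2/\alpha^2\big]\le101\kappa(\ell+\eps_0)\le\tfrac18 .
\]
By Eq.\,\eqref{eq:lucky} and Lemma~\ref{lem:tilt}(2),
\[
U_K\le U_k\le16\,\EE_{\pi^*}[w(g/\alpha)]\le48q\le4848\kappa(\ell+\eps_0).
\]
This proves Eq.\,\eqref{eq:claim}.

\paragraph{Step 6: Averaging over prompts.} Now give $(x,b)$ the distribution $x\sim\cD$, $b\sim\pi_0(x)$, independently of the run. The set of $(x,b)$ that violate Eq.\,\eqref{eq:claim} has expected measure at most $\eps\delta/12$. By Markov's inequality, its measure is at most $\eps/3$ with probability at least $1-\delta/4$.

Next, apply Lemma~\ref{lem:batch} to batch $j$, conditionally on $\hpi_j$ and $\Sigma_{j-1}$, and take a union bound over $j=1,\dots,K$. With probability at least $1-K2^{-\beta}\ge1-\delta/4$, this gives $\EE_{x,b}[\ell]\le4dK\beta/m\le\eps_0$. On these two events,
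\[
\EE_{x,b}[1\wedge U_K]\le\frac\eps3+16000\kappa\eps_0=\eps .
\]

Finally, suppose Eq.\,\eqref{eq:final} holds. Fix $(x,b)$ and let $g=g_K$, so that $|g(a)|\le(1\wedge\frac\alpha2)\norm{z_a}_K$. There are two cases.
\begin{itemize}
\item If $\norm{z_a}_K\le1$, then $|g(a)|\le1$ and $(e^{g(a)/2}-1)^2\le g(a)^2\le\norm{z_a}_K^2$.
\item If $\norm{z_a}_K>1$, then $(e^{g(a)/2}-1)^2\le e^{|g(a)|}\le e^{\alpha\norm{z_a}_K/2}$.
\end{itemize}
In both cases $(e^{g(a)/2}-1)^2\le w(\norm{z_a}_K)$. By Lemma~\ref{lem:tilt}(3), the squared Hellinger distance between $\hpi_{K+1}(x)$ and $\pi^*(x)$ is at most $1\wedge U_K$. Averaging over $(x,b)$ gives $\Hel^2(\hpi_{K+1},\pi^*)\le\eps$. The three failure probabilities sum to less than $\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Suppose $\Hel^2(\hpi,\pi^*)\le\lambda/32$. For a unit vector $v$, let
\[
f(x,a)=\big(v^\top\phi(x,a)-\EE_{a'\sim\hpi(x)}[v^\top\phi(x,a')]\big)^2\le4 .
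\]
Since $\pi^*\le2\hpi+2(\sqrt{\pi^*}-\sqrt{\hpi})^2$ pointwise,
\[
v^\top\VV(\pi^*)v\le\EE_{\pi^*}[f]\le2v^\top\VV(\hpi)v+16\Hel^2(\hpi,\pi^*)\le2v^\top\VV(\hpi)v+\tfrac12v^\top\VV(\pi^*)v .
\]
Hence $C_{\hpi\to\pi^*}\le4$.

The new difference vectors satisfy $\EE[zz^\top]=2\VV(\hpi)\succeq\lambda I/2$ and $\norm{z}_2\le2$. We use the matrix Chernoff bound \citep{tropp12}: if $X_i\succeq0$ are i.i.d.\ with mean $I$ and norm at most $L$, then $\sum_{i\le n}X_i\succeq nI/2$ except with probability $de^{-n/(8L)}$. After whitening we may take $L=8/\lambda$. Thus, except with probability $de^{-n\lambda/64}$,
\[
G=\sum_iz_iz_i^\top\succeq n\VV(\hpi)\succeq\frac n4\VV(\pi^*),\qquad\max_i\norm{z_i}^2_{G^{-1}}\le\frac{16}{n\lambda}.
\]
Let $\iota=\ln(200(n+d)/\delta)$, and choose $n\ge400\kappa^3d\iota^2/(\gamma^2(\eps\wedge\lambda))$. The exceptional probability is then at most $\delta/2$, and Proposition~\ref{prop:step} applies with $M=n\lambda/16$. With conditional probability at least $1-\delta/100$, the parameter error $\Delta$ of $\tilde\pi$ satisfies
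\[
\norm{\Delta}^2_{\VV(\pi^*)}\le\frac{4\kappa^2d\iota}{\gamma^2n}\le\frac{\eps\wedge\lambda}{16}.
\]
In particular, $\norm{\Delta}_2\le\frac14$. For $\theta$ between $\theta^*$ and $\theta^*+\Delta$, we therefore have $\pi_\theta\le e^{1/2}\pi^*$ and $\VV(\pi_\theta)\preceq e^{1/2}\VV(\pi^*)$. Both KL divergences are Bregman divergences of the averaged log-partition function, whose Hessian at $\theta$ is $\VV(\pi_\theta)$. Each is thus at most $\frac12e^{1/2}\norm{\Delta}^2_{\VV(\pi^*)}\le\eps$. \qed

\subsection{Auxiliary Results}

\begin{lemma}[Exponential tilts]\label{lem:tilt}
Let $\pi$ be a distribution and $g$ a real function on a finite set. Let $Z=\EE_\pi[e^g]$ and $\nu=\pi e^g/Z$. For $\alpha>0$, define $w$ by Eq.\,\eqref{eq:w}.
\begin{enumerate}[label={\upshape(\arabic*)}]
\item If $\nu(g>t)\le\frac12$, then $Z\le2e^t$.
\item If $q:=\EE_\nu[1\wedge g^2/\alpha^2]\le\frac18$, then $\EE_\pi[w(g/\alpha)]\le3q$.
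\item $\frac12\sum(\sqrt\pi-\sqrt\nu)^2\le\EE_\pi[(e^{g/2}-1)^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from $\frac12\le\nu(g\le t)\le e^t/Z$.

For (2), let $f(t)=1\wedge((t\vee0)^2/\alpha^2)$, so that $w(g/\alpha)\le f(g)+e^{g/2}\one\{g>\alpha\}$. Both $f(g)$ and $e^g$ are nondecreasing functions of $g$, so their covariance under $\pi$ is nonnegative. Hence $\EE_\pi[f(g)]\le\EE_\nu[f(g)]\le q$. Next, $\nu(g>\alpha/2)\le4q\le\frac12$, so $Z\le2e^{\alpha/2}$ by (1). Therefore
\[
\EE_\pi\big[e^{g/2}\one\{g>\alpha\}\big]\le e^{-\alpha/2}\,\EE_\pi\big[e^g\one\{g>\alpha\}\big]=e^{-\alpha/2}Z\,\nu(g>\alpha)\le2q .
\]

For (3), let $r=\sum\sqrt{\pi\nu}\in[0,1]$. The left-hand side is $1-r\le1-r^2$. The latter is the squared Euclidean distance from $\sqrt\pi$ to the line spanned by $\sqrt\nu$, and this line contains $\sqrt\pi e^{g/2}$.
\end{proof}

The next lemma is a standard leave-one-out argument.

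\begin{lemma}[A batch covers its own distribution]\label{lem:batch}
Let $\Sigma\succ0$ be fixed, let $z,z_1,\dots,z_m$ be i.i.d.\ in $\RR^d$, and let $\Sigma'=\Sigma+\sum_{i=1}^mz_iz_i^\top$. For any integer $\beta\ge1$, with probability at least $1-2^{-\beta}$,
\[
\EE_z\big[1\wedge\norm{z}^2_{(\Sigma')^{-1}}\big]\le\frac{4d\beta}m .
\]
\end{lemma}

\begin{proof}
Let $l=\lfloor m/\beta\rfloor$, $A=\Sigma+\sum_{i\le l}z_iz_i^\top$ and $t=\norm{z}^2_{A^{-1}}$. By the Sherman-Morrison formula,
\[
1\wedge t\le\frac{2t}{1+t}=2z^\top(A+zz^\top)^{-1}z .
\]
The $l+1$ numbers $v^\top(A+zz^\top)^{-1}v$, for $v=z_1,\dots,z_l,z$, are exchangeable and sum to at most $d$. Hence $\EE[1\wedge t]\le2d/(l+1)\le2d\beta/m$. By Markov's inequality, $\EE_z[1\wedge t]\le4d\beta/m$ with probability at least $\frac12$. The batch contains $\beta$ independent blocks of size $l$, and $\Sigma'$ dominates the matrix $A$ built from any one of them.
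\end{proof}

\section{Analysis of Generic Features and Tie-breaking}

\subsection{Proof of Proposition~\ref{prop:generic}}

Scan the first batch in order. Accept a pair $(x,a,b)$ if $a\ne b$ and the point $(x,a)$ occurs in no previously accepted pair. Stop after $d$ acceptances. Until then, fewer than $2d$ points have occurred in accepted pairs, so each draw is accepted with conditional probability at least $1-\frac12-\frac{2d}{8d}=\frac14$. By the Chernoff bound, $d$ pairs are accepted except with probability $e^{-n_0/32}\le\delta$.

Fix any possible accepted sequence $(x_i,a_i,b_i)_{i\le d}$. The determinant of its difference vectors is a polynomial in $\phi$. To see that this polynomial is nonzero, assign features in order. At step $i$, set $\phi(x_i,b_i)=0$ if it is not yet assigned, and then set $\phi(x_i,a_i)=\phi(x_i,b_i)+e_i$. The resulting determinant is $1$.

The zero set of the polynomial is therefore null. There are finitely many such sequences in $\cX\times\cA^2$, and we take the union of their zero sets as the exceptional set. \qed

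\subsection{Proof of Corollary~\ref{cor:all}}

Consider an ideal run in which the labels of $se_i$ have mean $\sigma(\gamma s\theta_i^*)$. These vectors span, and $|\gamma s\theta_i^*|\le1\le B$, so the proof of Theorem~\ref{thm:main} applies to the ideal run. Each such label can be coupled with a fair coin so that they differ with probability at most $\gamma sR/4$. There are $d(KM+M_f)$ such labels, so the actual and ideal runs coincide with probability at least $1-\delta$. \qed

\section{Analysis of On-policy Reward Distillation}

\subsection{Proof of Corollary~\ref{cor:rd}}

For a fixed spanning design with Gram matrix $G$, least squares gives $u=\gamma(\htheta-\theta^*)\sim N(0,G^{-1})$. Let $\cE=\{\norm{G^{1/2}u}_\infty\le\sqrt{2\iota}\}$, which has probability at least $1-\zeta$. Conclusions (1) and (2) of Proposition~\ref{prop:step} hold with $\kappa=4$. Conclusion (3) holds because $\Pr(N(0,1)\ge1)-\zeta\ge\frac18$.

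The proof of Theorem~\ref{thm:main} uses the label model, the bound $B$ and the first inequality in Eq.\,\eqref{eq:parM} only to obtain these three conclusions. It therefore applies with $M=1$. \qed

\section{Proof of Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:ball}}

Let $s=e^{-R}$ and $v=(1,\dots,1)/\sqrt d$. Take $\cA=\{0,1\}$ and $\cX=\{0,1,\dots,d\}$, with $\cD(0)=\frac12$ and $\cD(i)=\frac1{2d}$ for $i\ge1$. Set $\theta^*=Rv$ and $\phi(x,0)=0$ for all $x$. For $i\ge1$, set
\[
\phi(0,1)=v,\qquad\pi_0(1\mid0)=\sigma(-R),\qquad\phi(i,1)=se_i,\qquad\pi_0(1\mid i)=\tfrac12 .
\]
Then $\pi_\theta(1\mid0)=\sigma(\theta^\top v-R)$ and $\pi_\theta(1\mid i)=\sigma(s\theta_i)$. In particular, $\pi^*(1\mid0)=\frac12$, and we may take $B=H=1$. A base pair has difference $\pm se_i$ with probability $\frac1{4d}$, so the spanning claim follows from a union bound.

Consider an ideal run of the scheme in which every response at prompt $0$ equals $0$ and every label is a fair coin. Fix $\xi\in\{\pm1\}^d$, and exchange the names of the two responses at each prompt $i$ with $\xi_i=-1$. This multiplies all difference vectors coordinatewise by $\xi$. It does the same to all iterates, because the ball and the least-norm rule are invariant. Since $\sigma(-t)=1-\sigma(t)$, the transformation preserves the law of the ideal run.

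Every ideal iterate $\htheta$ thus has a law invariant under coordinate sign changes. Conditionally on the absolute values of its coordinates, Hoeffding's inequality and $\norm{\htheta}_2\le R$ give
\[
\Pr(\htheta^\top v>R/2)\le e^{-d/8}\le e^{-R/2}.
\]

Now couple the actual run with the ideal one. While all iterates satisfy $\htheta^\top v\le R/2$, each response causes a disagreement with probability at most $e^{-R/2}$. Each label causes one with probability at most $s$. Except with probability $Te^{-R/2}+2Te^{-R/2}+Ts\le4Te^{-R/2}$, every actual iterate therefore has $\hpi(1\mid0)\le e^{-R/2}$. For $R\ge12$, this implies
\[
\Hel^2(\hpi,\pi^*)\ge\tfrac12\Big(1-\sqrt{1/2}-\sqrt{e^{-R/2}/2}\Big)\ge\tfrac18 .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:stale}}

Let $s=e^{-R}$ and $T=e^{R/8}$. All $o(1)$ terms are as $R\to\infty$, uniformly over the allowed schemes. There is one prompt and four responses, which we identify with their features $(0,s^2,-s,1)$. Let $\pi_0\propto(1,1,s,s)$ and $\theta^*=R$. Writing $u=\gamma\theta$, we have
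\[
\pi_\theta\propto\big(1,\ e^{Rus^2},\ e^{-R(1+us)},\ e^{R(u-1)}\big).
\]
Thus $\pi^*\to(\frac13,\frac13,0,\frac13)$, and the claims about $B$, $H$ and spanning follow directly.

In each of the following regimes, $\pi_\theta$ puts mass at least $1-3e^{-R/2}$ on the indicated set:
\begin{center}
\begin{tabular}{lll}
(A) & $-1/(2s)\le u\le0$ & $\{0,s^2\}$\\
(B) & $u\le-2/s$ & $\{-s\}$\\
(C) & $u\ge2/s$ & $\{1\}$
\end{tabular}
\end{center}
In all three, $\Hel^2(\pi_\theta,\pi^*)\ge1-\sqrt{2/3}-o(1)>\frac18$. It thus suffices to show that the iterates stay in these regimes.

We make two simplifications by coupling, at a total cost of $O(Te^{-R/2})=o(1)$ in probability. First, a policy in one of these regimes outputs only responses in its set. Second, labels on pairs with $|z|\le2s$ are fair coins.

\paragraph{The last-batch scheme.} Suppose all differences in a dataset lie in $\{0,\pm s^2\}$. Among the labels on nonzero differences, let $n_+$ favor the larger feature and $n_-$ the smaller. A unique minimizer exists exactly when $n_+,n_->0$, and it equals
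\begin{equation}\label{eq:ratio}
u=s^{-2}\ln(n_+/n_-).
\end{equation}
This is either $0$ or satisfies $|u|\ge1/(Ts^2)\ge2/s$, so it lies in one of the three regimes. Conversely, two responses drawn from a policy in any of the regimes have difference in $\{0,\pm s^2\}$. By induction, the last-batch scheme never leaves the regimes.

\paragraph{The cumulative scheme.} With probability $1-o(1)$, the first batch has at least $m/4\ge R/4$ labels on nonzero differences. Hence $0<n_+<n_-$ with probability $\frac12-o(1)$. By Eq.\,\eqref{eq:ratio}, the first update then lies in regime (B).

In that case the second batch compares $a=-s$ with $b\in\{0,s^2\}$. Let $y_1,\dots,y_n$ be its labels, where $y_i=1$ if $b$ wins, and let $z_i=b_i-a_i\in\{s,s+s^2\}$. Since $n\ge R$, with probability $\frac12-o(1)$,
\[
\frac{2n}5\le\sum_{i=1}^ny_i\le\frac{n-1}2 .
\]
Suppose both events occur. As long as all other pairs lie within $\{0,s^2\}$, the cumulative loss $L$ satisfies
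\[
\Big|L'(u)-s\sum_{i=1}^n\big(\sigma(uz_i)-y_i\big)\Big|\le Ts^2=o(s).
\]
Using $\sigma(-\frac12)<0.38$, we obtain
\[
L'(0)\ge\frac s2-o(s)>0,\qquad L'\Big(-\frac1{2s}\Big)\le sn\Big(0.38-\frac25\Big)+o(s)<0 .
\]
The unique minimizer therefore lies in regime (A), and the next batch again lies within $\{0,s^2\}$. By induction, all later iterates lie in regime (A). This happens with probability at least $\frac14-o(1)\ge\frac15$. \qed

\end{document}
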